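# Adiabatic Transport without a Form Bound: Sharp Error Rates for Score-Based Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halmos and Hanin proved an adiabatic theorem for annealed Langevin dynamics under a spectral gap and a relative form bound. We remove the form bound. The cost in total variation is one additional term, a leak of probability, whose worst-case size we determine. Consider paths with gap $\Delta$, $L^p$ length $F\ge1$ and $L^p$ score error $\delta\sqrt\Delta$, where $p\ge 2$. The best schedule of duration $\tau$ has worst-case error of order $\min\{1,\ \delta+\Delta\tau\,\delta^p+F^p/(\Delta\tau)^{p-1}\}$. The resulting error floor is $\min\{1,\delta+F\delta^{p-1}\}$. The learned score need not be conservative or have a spectral gap of its own.

## I. Introduction

Score-based annealing runs Langevin dynamics along a path of densities $\rho_t$ joining a simple reference law to the data. Halmos and Hanin [1] identified this procedure with adiabatic transport of the ground state $\sqrt{\rho_t}$ of a Schrödinger operator, the Score Hamiltonian. Their main theorem bounds the tracking error by the ratio of the annealing speed to an effective spectral gap. It assumes that the negative part of $\partial_t\log\rho_t$ is form-bounded by the Hamiltonian, which they single out as their most restrictive hypothesis. For a learned score, they impose these hypotheses on the model's Hamiltonian.

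Other tracking bounds use strong convexity [2] or log-Sobolev inequalities [3–5]. The Girsanov argument of Guo, Tao and Chen [6] needs neither, but gives total variation error of order $\tau^{-1/2}$ after time $\tau$, compared with $\tau^{-1}$ in [1]. Score errors with exponential moments do not accumulate under a log-Sobolev inequality [7], while errors that are small only in $L^2$ can ruin Langevin sampling [8, 9].

The closest work is that of Giapitzakis, Moitra, Risteski and Rohatgi [10]. For the reverse SDE with $L^2$ score error $\epsilon$ and data Poincaré constant $C_P$, they bound the error beyond initialization by $O(\epsilon\sqrt{1+\log(1+C_P)}+\epsilon^2\tau)$. Their adjoint estimate applies to general diffusions, and its remainder is the Girsanov entropy. That remainder is quadratic in the perturbation, however light the tails of the perturbation are.

In this article we prove the following.

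1. The adiabatic theorem holds without a form bound. Thm. 1 contains the conservative-score theorem of [1] as a special case. For every fixed path, it recovers their total variation bound to leading order, constant included, with no form bound (Cor. 2).
2. Under $L^p$ bounds on the speed and the score error, the accumulated error is of $p$-th order in these quantities (Thm. 3). Only the gap of the target path enters.
3. The resulting rates cannot be improved in the worst case by any schedule (Thm. 5). In particular, the leak occurs even with exact scores and a uniform gap.

## II. Main Results

Let $(\rho_t)_{0\le t\le T}$ be positive densities on $\mathbb R^d$ with scores $S_t=\nabla\log\rho_t$, and let $S^\theta_t$ be a learned vector field. A schedule $t(s)$ rises from $0$ to $T$ during algorithmic time $0\le s\le\tau$. The sampler is
$$dx_s=S^\theta_{t(s)}(x_s)\,ds+\sqrt2\,dW_s,\qquad \mu_s=\mathrm{Law}(x_s).\tag{1}$$
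Let $\Delta_t>0$ be a lower bound for the gap of $\widehat H_t=-\nabla^2+\frac12\nabla\cdot S_t+\frac14|S_t|^2$. Equivalently,
$$\Delta_t\operatorname{Var}_{\rho_t}f\le \mathbb E_{\rho_t}|\nabla f|^2.\tag{2}$$
We measure the speed of the path and the score error by
$$I_p(t)=\|\partial_t\log\rho_t\|_{L^p(\rho_t)},\qquad \epsilon_p(t)=\|S_t^\theta-S_t\|_{L^p(\rho_t)}.$$
Inside integrals and suprema over $s$, functions of $t$ are evaluated at $t(s)$. Our qualitative regularity conventions are in Appendix A.

There are two questions. How well does (1) track $\rho_t$ when only $\Delta$, $I_p$ and $\epsilon_p$ are controlled? And how much can the choice of schedule help?

### A. Adiabatic Theorem without a Form Bound

In this subsection $S^\theta=S$. As in [1], put $M_{t,-}=\max\{0,-\frac12\partial_t\log\rho_t\}$. We allow an arbitrary square-integrable part of $M_{t,-}$ to violate the form bound.

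**Theorem 1 (Adiabatic theorem with a remainder).** *Let $N_t\in L^2(\rho_t)$ and $a(t),b(t)\ge0$ satisfy*
$$\mathbb E_{\rho_t}[(M_{t,-}-N_t)f^2]\le a(t)\,\mathbb E_{\rho_t}|\nabla f|^2+b(t)\,\mathbb E_{\rho_t}f^2\tag{3}$$
*for all bounded, mean-zero $f\in C^1$ of finite energy. Assume $\dot t a\le1$, set $\Gamma=(1-\dot ta)\Delta-\dot tb$, and let $\omega$ solve*
$$\dot\omega=-\Gamma\omega+\dot t\,I_2,\qquad\omega(0)=\sqrt{\chi^2(\mu_0\|\rho_0)}<\infty.$$
*Then every bounded measurable $h$, with $\operatorname{osc}h=\sup h-\inf h$, satisfies*
$$\big|\mathbb E_{\mu_\tau}h-\mathbb E_{\rho_T}h\big|\le\omega(\tau)\sqrt{\operatorname{Var}_{\rho_T}h}+\operatorname{osc}(h)\int_0^\tau\dot t\,\|N_t\|_{L^2(\rho_t)}\,\omega\,ds.\tag{4}$$

For $N=0$, condition (3) is the form bound of [1], written for $u=f\sqrt{\rho_t}$. Taking the supremum over $h$ then gives their estimate $\sqrt{\chi^2(\mu_\tau\|\rho_T)}\le\omega(\tau)$. At the other extreme, (3) always holds with $N_t=M_{t,-}$ and $a=b=0$.

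**Corollary 2 (No form bound).** *Let $\mu_0=\rho_0$, and let $F_2=\int_0^TI_2\,dt$ be the Fisher–Rao length of the path. For every schedule,*
$$d_{\rm TV}(\mu_\tau,\rho_T)\le\frac{1+F_2}{2}\,\sup_{s\le\tau}\frac{\dot t\,I_2}{\Delta}.\tag{5}$$
*For a fixed path and $t(s)=Ts/\tau$,*
$$\limsup_{\tau\to\infty}\ \tau\,d_{\rm TV}(\mu_\tau,\rho_T)\le\frac T2\sup_t\frac{I_2(t)}{\Delta_t}.\tag{6}$$

We call the first term in (4) the *lag*. It discounts the past at rate $\Gamma$. The second term, the *leak*, is accumulated along the whole trajectory. Equation (6) shows that the leak is asymptotically negligible on any fixed path. Thm. 5 will show that it is not negligible uniformly over paths, and that the factor $F_2$ in (5) is necessary.

### B. Spectral Adiabatic Bounds for Learned Scores

We now allow an arbitrary learned field. The two sources of error combine into one dimensionless parameter,
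$$\kappa(s)=\frac{\dot t\,I_p}{\Delta}+\frac{\sqrt2\,\epsilon_p}{\sqrt\Delta}.$$

**Theorem 3 ($L^p$ adiabatic theorem).** *Let $2\le p<\infty$, or let $1<p<2$ and $S^\theta=S$. Put $q=p/(p-1)$. If $\mu_0=\rho_0$, then*
$$d_{\rm TV}(\mu_\tau,\rho_T)\le2p\left(\int_0^\tau\Delta\kappa^p\,e^{-\frac1q\int_s^\tau\Delta}\,ds\right)^{1/p}+3p^{p-2}\int_0^\tau\Delta\kappa^p\,ds.\tag{7}$$
*For general $\mu_0$, the bound holds after adding the smaller of $d_{\rm TV}(\mu_0,\rho_0)$ and*
$$\|\mu_0/\rho_0-1\|_{L^p(\rho_0)}\Big(e^{-\frac2{pq}\int_0^\tau\Delta}+(p\sup_s\kappa)^{p-1}\Big).\tag{8}$$

The lag in (7) is at most $2p\,q^{1/p}\sup\kappa$. The leak is $O(\kappa^p)$ per relaxation time $1/\Delta$. No slowness condition is imposed, and every quantity refers to the true path. By comparison, the floor in [1] involves either the model's gap or the score error under the model's density.

At $p=2$, the order of (7) can also be obtained by combining the adjoint estimate of [10] with the reference process of [6], and we do not claim it as new. For $p>2$, the leak is of higher order than the Girsanov entropy. For $p<2$, the theorem covers paths whose Fisher speed $I_2$ is infinite. Thm. 3 also applies to the reverse SDE, where at fixed gap it replaces the term $\epsilon_2^2\tau$ of [10] by $O(\epsilon_p^p\tau)$ (Remark 7).

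At $p=2$ we can identify the worst-case leak exactly, including at times when the Girsanov entropy exceeds one.

**Proposition 4 (Exact $L^2$ leak).** *Let $\mu_0=\rho_0$, $\lambda(s)=\frac14(\epsilon_2+\dot tI_2/\sqrt\Delta)^2$ and $\mathcal A=\int_0^\tau\lambda\,ds$. If $4\lambda\le\delta^2\Delta$ throughout, with $0<\delta\le1$, then*
$$d_{\rm TV}(\mu_\tau,\rho_T)\le1-e^{-\mathcal A}+\delta/2+\delta^2\log(e/\delta).$$
*For each such $\delta$ there is a one-dimensional example with $4\lambda=\delta^2\Delta$ whose error is at least $1-e^{-\mathcal A}-\delta/2$ for every $\tau$.*

### C. The Limit of Sampling over All Schedules

Let $\mathcal C_p(\Delta,F,\delta)$ consist of all paths $(\rho_t)_{0\le t\le F}$ and learned scores, in any dimension, with
$$\Delta_t\ge\Delta,\qquad I_p(t)\le1,\qquad\epsilon_p(t)\le\delta\sqrt\Delta .$$
Thus $F$ bounds the length $\int I_p\,dt$. With $\mu_0=\rho_0$, define
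$$\mathcal E_p(\tau)=\inf_{\text{schedules of duration }\tau}\ \ \sup_{\mathcal C_p(\Delta,F,\delta)}d_{\rm TV}(\mu_\tau,\rho_F).$$
The schedule may depend on all the parameters, but not on the individual path.

**Theorem 5 (Minimax tracking error).** *Let $F\ge1$. Let $2\le p<\infty$ and $\delta\ge0$, or let $1<p<2$ and $\delta=0$. Up to constants depending only on $p$,*
$$\mathcal E_p(\tau)\asymp\min\left\{1,\ \delta+\Delta\tau\,\delta^p+\frac{F^p}{(\Delta\tau)^{p-1}}\right\}\quad\text{for all }\tau>0.\tag{9}$$
*Consequently $\inf_\tau\mathcal E_p(\tau)\asymp\min\{1,\ \delta+F\delta^{p-1}\}$.*

With exact scores, the time necessary and sufficient for a small error $\eta$ is therefore of order
$$\Delta^{-1}(F^p/\eta)^{1/(p-1)}.$$
For $p\ge2$, the Girsanov bound [6] gives $F^2/(\Delta\eta^2)$ on this class, and the adjoint estimate [10] leads to $F^2/(\Delta\eta)$. The latter is thus optimal at $p=2$ and polynomially suboptimal for every $p>2$.

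With learned scores, slow annealing gives the score error more time to act, and the duration $\tau=F/(\Delta\delta)$ is optimal up to constants in the error. For small $\delta$, the floor $\delta=\epsilon_p/\sqrt\Delta$ suggested by [1] is attainable on this class exactly when $F\lesssim\delta^{2-p}$. Under the usual $L^2$ hypotheses, the floor is instead $\min\{1,F\delta\}$.

### D. Examples

*Cooling an exponential tail.* Let $\rho_t\propto\exp(-(1+t)\sqrt{1+x^2})$ for $0\le t\le2$. The gap is bounded below and every $I_p$ is bounded, so Cor. 2 and Thm. 3 apply. The drift is bounded, so $\mu_\tau(|x|>r)\ge c_\tau e^{-r}$, whereas $\rho_2(|x|>r)\le Ce^{-3r}$. Hence $\chi^2(\mu_\tau\|\rho_2)=\infty$ for every schedule. A theorem without a form bound must therefore give up the $\chi^2$ conclusion.

*A ratchet in the tail.* The last term of (9) is realized as follows. The path suppresses a tail of mass about $\ell^p$, which costs length $\ell$. It then runs a travelling wave of bounded height through the suppressed region. The wave changes the gap by only a constant factor, but it carries the particles left in that region arbitrarily far away. Appendix B.5 gives the construction.

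### E. Discussion

The spectral gap controls the lag, and the tails of the perturbation control the leak. A form bound with positive effective gap is a condition under which the leak vanishes. Our results concern continuous time, and we have not optimized the constants in $p$. The lower bounds are worst-case, and the ratchet uses dimension of order $\Delta\tau$. They do not exclude better rates for structured paths or for schedules tuned to a given path.

## References

[1] P. Halmos and B. Hanin, *The Score Hamiltonian: Mapping Diffusion Models to Adiabatic Transport*, arXiv:2606.05217.

[2] C. Andrieu, J. Ridgway and N. Whiteley, arXiv:1612.07583.

[3] A. Habring and M. Zach, arXiv:2601.22349.

[4] A. Nitanda, D. Bu, Y. Lyu and T. Veeravalli, arXiv:2605.07950.

[5] Y. Xin, J. Zhan and Z. Zhang, arXiv:2609.17577.

[6] W. Guo, M. Tao and Y. Chen, arXiv:2407.16936.

[7] K. Y. Yang and A. Wibisono, arXiv:2211.01512.

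[8] H. Lee, J. Lu and Y. Tan, arXiv:2206.06227.

[9] D. Y. Cao, A. Y. Chen, K. Sridharan and Y. Wu, arXiv:2603.11319.

[10] G. Giapitzakis, A. Moitra, A. Risteski and D. Rohatgi, *Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses*, arXiv:2611.23617.

[11] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[12] A. Friedman, *Partial Differential Equations of Parabolic Type* (Prentice-Hall, 1964).

[13] P. Cattiaux, A. Guillin and C. Roberto, Electron. Commun. Probab. **15**, 270 (2010).

[14] D. I. Cartwright and M. J. Field, Proc. Amer. Math. Soc. **71**, 36 (1978).

[15] F. Cooper, A. Khare and U. Sukhatme, Phys. Rep. **251**, 267 (1995).

[16] K. M. Jansons and G. D. Lythe, Phys. Rev. Lett. **81**, 3136 (1998).

## Overview of Supplementary Material

Appendix A states the regularity conventions and proves the identity behind all the upper bounds. Appendix B proves those bounds, constructs two leaking examples, and deduces Thm. 5.

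## Appendix A: Technical Preliminaries

We assume throughout that:

- $\rho_t(x)$ is positive and $C^1$ in $(t,x)$.
- The scores are locally Lipschitz in $(t,x)$, and the sampler does not explode from any starting point and time.
- Schedules are continuous, nondecreasing and piecewise $C^1$.
- Those of $\Delta^{\pm1},I_p,\epsilon_p,a,b,\|N_t\|_{L^2(\rho_t)}$ that occur in a statement are bounded measurable functions of $t$.

No constant depends on these qualitative conditions. We write $\mathbb E$, $\operatorname{Var}$ and $\|\cdot\|_p$ for quantities under $\rho_{t(s)}$, and a dot for $d/ds$.

We use two standard facts about (2) [11]. The gap of a product measure is the smallest gap of its factors. Multiplying a density by $e^{-P}$ and renormalizing reduces the gap by at most the factor $e^{\operatorname{osc}P}$ (Holley–Stroock).

It costs nothing to treat a slightly more general sampler. Let its drift be $S+w-e$, where
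$$\partial_s\rho+\nabla\cdot(w\rho)=g\rho,\qquad\int_0^\tau\mathbb E\big[|w|+|g|+|e|^2\big]ds<\infty,\tag{A1}$$
and $w,e$ are locally Lipschitz. Equation (1) is the case $w=0$, $g=\dot t\,\partial_t\log\rho_t$, $e=S-S^\theta$.

For bounded continuous $h$, let $h_s(x)$ be the expectation of $h(x_\tau)$ given $x_s=x$, and put $y(s)=\mathbb Eh_s$. Then
$$y(\tau)=\mathbb E_{\rho_T}h,\qquad\mathbb E_{\mu_\tau}h=\mathbb E_{\mu_0}h_0,\qquad\inf h\le h_s\le\sup h.\tag{A2}$$
Propagating a test function backward and tracking its variance is also the approach of [2, 10]. In [10] the propagation follows the exact process. Here it follows the sampler, and the last property in (A2) takes the place of the form bound.

**Lemma 6.** *We have $\int_0^\tau\mathbb E|\nabla h_s|^2ds<\infty$. Let $c(s)$ be continuous and piecewise $C^1$, and let $\varphi$ be $C^2$ on a compact interval containing all values of $h_s+c(s)$. Then $\mathbb E\varphi(h_s+c)$ is absolutely continuous in $s$, and*
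$$\frac d{ds}\mathbb E\varphi(h_s+c)=\mathbb E\big[\varphi''|\nabla h_s|^2+g\varphi+\varphi'\,e\cdot\nabla h_s+\dot c\,\varphi'\big].\tag{A3}$$
*In particular, $\mathbb Eg=0$ for almost every $s$.*

*Proof.* For $s<\tau$, the function $h_s$ is a classical solution of
$$\partial_sh_s+\nabla^2h_s+(S+w-e)\cdot\nabla h_s=0,$$
and $h_s\to h$ pointwise as $s\uparrow\tau$. To see this, solve the Dirichlet problem on growing balls, and use non-explosion and interior Schauder estimates [12].

Let $\zeta\in C_c^\infty$, and let $\Xi$ denote the bracket in (A3). Using $\rho(\nabla^2h_s+S\cdot\nabla h_s)=\nabla\cdot(\rho\nabla h_s)$ and (A1), integration by parts gives
$$\frac d{ds}\mathbb E[\zeta\varphi]=\mathbb E[\zeta\,\Xi]+\mathbb E[(\varphi'\nabla h_s+\varphi w)\cdot\nabla\zeta].$$
Take $\zeta=\chi_R^2$, where $0\le\chi_R\le1$ equals one on the ball of radius $R$ and $|\nabla\chi_R|\le2/R$.

First choose $\varphi(z)=z^2$ and $c=0$, and integrate in time. Since $h_s$ is bounded, Cauchy–Schwarz and (A1) show that $Z=\int_0^{\tau'}\mathbb E[\chi_R^2|\nabla h_s|^2]\,ds$ satisfies $Z\le C+C\sqrt Z$, uniformly in $R\ge1$ and $\tau'<\tau$. This proves the first assertion.

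For general $\varphi$, the function $\Xi$ is now integrable. Letting $R\to\infty$ in the time-integrated identity proves (A3). The last assertion is the case $\varphi=1$. ∎

**Remark 7 (Reverse SDE).** The proof of Thm. 3 uses only (2) and Lemma 6, with $\kappa=\|g\|_p/\Delta+\sqrt2\|e\|_p/\sqrt\Delta$. For the reverse Ornstein–Uhlenbeck sampler with drift $x+2S^\theta$, let $\rho$ be the time-reversed forward marginals. Then $w=x+S$, $g=0$ and $e=2(S-S^\theta)$. Poincaré constants are subadditive under convolution, so we may take $\Delta=\min\{1,\Delta_{\rm data}\}$. For $p\ge2$ and $\delta=\sup\epsilon_p/\sqrt\Delta$, the distance to the data law is at most $d_{\rm TV}(\mu_0,\rho_0)+C_p(\delta+\Delta\tau\delta^p)$. The bound of [10] has the better dependence on a small gap.

## Appendix B: Proofs of Main Results

### 1. Proof of Theorem 1 and Corollary 2

By approximation in $L^2(\mu_\tau+\rho_T)$, we may assume that $h$ is continuous. Put
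$$f=h_s-y(s),\qquad V=\mathbb Ef^2,\qquad r=\operatorname{osc}(h)\,\dot t\,\|N_t\|_2.$$
Lemma 6 and $\mathbb Eg=0$ give
$$\dot y=\mathbb E[gf],\qquad\dot V=2\mathbb E|\nabla f|^2+\mathbb E[gf^2].$$
Thus $|\dot y|\le\dot tI_2\sqrt V$. By (A2), $|f|\le\operatorname{osc}h$, so $\dot t\,\mathbb E[N_tf^2]\le r\sqrt V$. Since $g\ge-2\dot tM_{t,-}$, inequalities (3) and (2) yield
$$\dot V\ge2\Gamma V-2r\sqrt V.$$
For $\eta>0$, the function $\sigma=\sqrt{V+\eta}$ therefore satisfies $\dot\sigma\ge\Gamma\sigma-r-|\Gamma|\sqrt\eta$. Hence
$$\frac d{ds}(\omega\sigma)\ge|\dot y|-\omega\,(r+|\Gamma|\sqrt\eta).$$
Integrating and letting $\eta\downarrow0$ gives
$$|y(\tau)-y(0)|+\omega(0)\sqrt{V(0)}\le\omega(\tau)\sqrt{V(\tau)}+\int_0^\tau r\omega\,ds.$$
By Cauchy–Schwarz, $|\mathbb E_{\mu_0}h_0-y(0)|\le\omega(0)\sqrt{V(0)}$. Together with (A2), this proves (4).

For the corollary, take $h$ to be an indicator, so that $\operatorname{Var}h\le\frac14$. The choice $N_t=M_{t,-}$, $a=b=0$ gives $\|N_t\|_2\le I_2/2$ and $\omega\le\sup\dot tI_2/\Delta$. This proves (5).

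For (6), take $N_t=(M_{t,-}-K)_+$, $a=0$ and $b=K$. Then $\Gamma=\Delta-KT/\tau$, and
$$\limsup_{\tau\to\infty}\tau\,d_{\rm TV}\le T\sup_t\frac{I_2}{\Delta}\cdot\left(\frac12+\int_0^T\|(M_{t,-}-K)_+\|_{L^2(\rho_t)}\,dt\right).$$
The integral tends to zero as $K\to\infty$, by dominated convergence. ∎

### 2. Proof of Theorem 3

For a fixed semigroup, it is known that a Poincaré inequality gives exponential decay in every $L^q$ [13]. We use this mechanism at the exponent dual to $p$.

Let $h$ be continuous with values in $[0,1]$. Let $X,X'$ be independent with law $\rho_{t(s)}$, and define
$$z=h_s(X)-h_s(X'),\qquad\Phi=\mathbb E|z|^q,\qquad D=\mathbb E\big[|z|^{q-2}|\nabla h_s(X)|^2\big],$$
with $\infty\cdot0=0$. Below, $g$, $e$ and $\nabla h_s$ are evaluated at $X$.

*Step 1: dissipation.* Apply Lemma 6 to two independent copies of the sampler, with terminal function $h(x)-h(x')$ and $\varphi(z)=|z|^q$. By symmetry,
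$$\dot\Phi=2q(q-1)D+2\mathbb E[g|z|^q]+2q\,\mathbb E[\operatorname{sgn}(z)|z|^{q-1}e\cdot\nabla h_s].\tag{B1}$$
The function $\operatorname{sgn}(z)|z|^{q/2}$ has mean zero, so (2) for the product measure gives
$$\Delta\Phi\le\tfrac12q^2D.\tag{B2}$$

For $q<2$, both statements need an approximation. In (B1), use $\varphi_\eta''=q(q-1)(|z|+\eta)^{q-2}$ with $\varphi_\eta(0)=\varphi_\eta'(0)=0$. In (B2), use $\operatorname{sgn}(z)[(|z|+\eta)^{q/2}-\eta^{q/2}]$. As $\eta\downarrow0$, the terms defining $D$ converge monotonically and all others converge by domination. This proves (B2) and the integrated form of (B1), and shows that $D$ is integrable in time.

Define $n\ge0$ by $n^q=q^2D/(2\Delta)$. Then $\Phi\le n^q$ and $2q(q-1)D=\frac4p\Delta n^q$.

*Step 2: the perturbations.* Hölder's inequality gives $\mathbb E|gz|\le\|g\|_p\,n$. If $p\ge2$, factor
$$|e||\nabla h_s|=\big(|z|^{q/2-1}|\nabla h_s|\big)\cdot|e|\cdot|z|^{1-q/2}.$$
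This is valid almost surely whenever $D<\infty$. Hölder's inequality with exponents $2$, $p$ and $2q/(2-q)$ gives
$$\mathbb E[|e||\nabla h_s|]\le\sqrt D\,\|e\|_p\,n^{1-q/2}=\frac{\sqrt{2\Delta}}q\|e\|_p\,n.$$
If $p<2$, then $e=0$ by assumption.

Lemma 6 and $\mathbb Eg=0$ give $\dot y=\mathbb E[gz]+\mathbb E[e\cdot\nabla h_s]$. By (A2), $|z|\le1$, so in (B1) we may use $|z|^q\le|z|$ and $|z|^{q-1}\le1$. We obtain
$$|\dot y|\le\Delta\kappa n,\qquad\dot\Phi\ge\tfrac4p\Delta n^q-2\Delta\kappa n.\tag{B3}$$

*Step 3: integration.* For $v>0$, the maximum over $n$ of $\kappa n-vn^q/p$ is $p^{-1}(p-1)^{p-1}v^{1-p}\kappa^p$. Hence
$$\kappa n\le\frac vp\,n^q+p^{p-2}v^{1-p}\kappa^p.\tag{B4}$$
Using this with $v=1$ in (B3) gives
$$\dot\Phi\ge\tfrac2p\Delta n^q-2p^{p-2}\Delta\kappa^p.\tag{B5}$$
Now fix $\alpha>0$ and put $v(s)=\min\{1,\alpha\exp(\frac1p\int_s^\tau\Delta)\}$. Since $\dot v\ge-\Delta v/p$, $v\le1$ and $\Phi\le n^q$,
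$$\frac d{ds}(v\Phi)\ge\frac{\Delta v}p\,n^q-2p^{p-2}\Delta\kappa^p.$$
Combine this with (B3), (B4) and $v^{1-p}\le1+\alpha^{1-p}e^{-\frac1q\int_s^\tau\Delta}$ to get
$$|\dot y|\le\frac d{ds}(v\Phi)+p^{p-2}\Delta\kappa^p\Big(3+\alpha^{1-p}e^{-\frac1q\int_s^\tau\Delta}\Big).$$
Let $J$ and $L$ be the first and second integrals in (7). Since $v(\tau)\Phi(\tau)\le\alpha$,
$$|y(\tau)-y(0)|\le\alpha+p^{p-2}\alpha^{1-p}J+3p^{p-2}L.$$
Choose $\alpha=pJ^{1/p}$, or let $\alpha\downarrow0$ if $J=0$. The first two terms then sum to $(p+1/p)J^{1/p}\le2pJ^{1/p}$. Taking the supremum over $h$ proves (7).

*Step 4: initialization.* For general $\mu_0$ we must add $|\mathbb E_{\mu_0}h_0-y(0)|$. This is at most $d_{\rm TV}(\mu_0,\rho_0)$. It also equals $|\mathbb E[(\mu_0/\rho_0-1)(X)\,z]|$ at $s=0$, which is at most $\|\mu_0/\rho_0-1\|_p\Phi(0)^{1/q}$.

By (B5), $\dot\Phi\ge\frac2p\Delta(\Phi-p^{p-1}\kappa^p)$, so
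$$\Phi(0)\le e^{-\frac2p\int_0^\tau\Delta}+p^{p-1}\sup\kappa^p.$$
Raising this to the power $1/q$ gives (8). ∎

### 3. The Upper Bound in Proposition 4

Again let $h$ be continuous with values in $[0,1]$. Choose $s_0$ with $\int_{s_0}^\tau\Delta=3\log(1/\delta)$, or take $s_0=0$ if there is none. Define
$$c(s)=\frac1{2\delta}\exp\Big(-\int_{\max(s,s_0)}^\tau\Delta\Big),\qquad u=\log(h_s+c),$$
and put $G=e^{\mathbb Eu}$, $B=G-c$ and $D=\mathbb E|\nabla u|^2$.

By (2) and $\mathbb Eg=0$, we have $|\mathbb E[gu+e\cdot\nabla u]|\le2\sqrt{\lambda D}$. Lemma 6 therefore gives
$$\dot B\le G\big(2\sqrt{\lambda D}-D\big)+\dot c\,\big(\mathbb Ee^{\mathbb Eu-u}-1\big).$$
The variable $z=\mathbb Eu-u$ has mean zero, and $\max\{1,e^z\}\le G/c$. Since $e^z-1-z\le\frac12z^2\max\{1,e^z\}$,
$$\mathbb Ee^z-1\le\frac G{2c}\operatorname{Var}u\le\frac{GD}{2c\Delta}.$$
Before $s_0$ we have $\dot c=0$, and afterwards $\dot c=\Delta c$. Maximizing over $D$ gives $\dot B\le\tilde\lambda(B+c)$, where $\tilde\lambda=\lambda$ before $s_0$ and $\tilde\lambda=2\lambda$ afterwards. With $\Lambda(s)=\int_0^s\tilde\lambda$,
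$$B(0)\ge e^{-\Lambda(\tau)}B(\tau)-\int_0^\tau e^{-\Lambda}\tilde\lambda\,c\,ds\ge e^{-\Lambda(\tau)}B(\tau)-\frac{\delta^2}2-\frac\delta4.$$
The last step uses $c=\delta^2/2$ before $s_0$, and $\tilde\lambda c\le\delta^2\dot c/2$ afterwards.

By Jensen's inequality, $B(0)\le y(0)=\mathbb E_{\mu_\tau}h$. At time $\tau$, put $Y=h+c(\tau)$ and $\bar Y=\mathbb EY$. The bound $x-1-\log x\le(x-1)^2/(2\min\{x,1\})$ gives the Cartwright–Field inequality [14],
$$\bar Y-G\le\bar Y\log\frac{\bar Y}G=\bar Y\,\mathbb E\Big[\frac Y{\bar Y}-1-\log\frac Y{\bar Y}\Big]\le\frac{\operatorname{Var}h}{2c(\tau)}\le\frac\delta4.$$
Thus $B(\tau)\ge\mathbb E_{\rho_T}h-\delta/4$, and
$$\mathbb E_{\rho_T}h-\mathbb E_{\mu_\tau}h\le1-e^{-\Lambda(\tau)}+\delta/2+\delta^2/2.$$
Since $\Lambda(\tau)\le\mathcal A+\frac34\delta^2\log(1/\delta)$, the claim follows. ∎

### 4. A Learned Score That Leaks

Dilating space and rescaling time preserves total variation, $I_p$, $\Delta\tau$ and $\epsilon_p/\sqrt\Delta$. We may therefore build examples at any convenient value of the gap.

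Let $\pi(x)=\frac12\operatorname{sech}^2x$, with score $S=-2\tanh x$. Its Score Hamiltonian is $(-\partial+\tanh x)(\partial+\tanh x)$. The product in the opposite order is $-\partial^2+1$, so the gap is $1$ [15].

For $x\ge0$ we have $\pi([x,\infty))=(1+e^{2x})^{-1}\le\pi(x)$, and symmetrically for $x\le0$. By Fubini's theorem, any density $\varrho$ whose two tails are bounded by the density in this way satisfies
$$\int|f-f(0)|\,\varrho\le\int|f'|\,\varrho.\tag{B6}$$
As in [8], we hide the score error in the tails. A Darboux transformation [15] makes the example exactly solvable.

**Lemma 8.** *Let $0<\lambda\le1$ and $\rho_t\equiv\mu_0=\pi$. There is a smooth bounded field $S^\theta$ with $\epsilon_2^2=4\lambda$ and $\epsilon_p^p\le5^p\lambda$ for all $p\ge2$, such that*
$$d_{\rm TV}(\mu_\tau,\pi)\ge e^{-\sqrt\lambda}\,(1-e^{-\lambda\tau})\quad\text{for all }\tau.$$

*Proof.* Put $\nu=\sqrt{1+\lambda}$ and
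$$U=\cosh x\cosh\nu x-\nu^{-1}\sinh x\sinh\nu x,\qquad S^\theta=S+2U'/U.$$
Differentiation gives $U'=(\lambda/\nu)\cosh x\sinh\nu x$ and $U''+SU'=\lambda U$. In particular, $U\ge U(0)=1$. Also $U\ge(1-\nu^{-1})\cosh x\cosh\nu x$, so $|2U'/U|\le2(\nu+1)\le5$.

Integrating the identity $(\pi U'/U)'=\pi\,[\lambda-(U'/U)^2]$ gives $\mathbb E_\pi(U'/U)^2=\lambda$. Both error bounds follow.

The bounded function $h=1/U$ satisfies $h''+S^\theta h'=-\lambda h$. Hence $\mathbb E_{\mu_\tau}h=e^{-\lambda\tau}\mathbb E_\pi h$. Since $0\le h\le1$, the total variation distance is at least $(1-e^{-\lambda\tau})\mathbb E_\pi h$. Finally, (B6) gives $\mathbb E_\pi\log U\le\sqrt\lambda$, so $\mathbb E_\pi h\ge e^{-\sqrt\lambda}$ by Jensen's inequality. ∎

Taking $\lambda=\delta^2/4$ proves the lower bound in Prop. 4.

### 5. An Exact Score That Leaks

Transport of Brownian particles by a travelling wave is known as stochastic Stokes drift [16]. We use the following explicit wave. Let
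$$A(z)=1+\tfrac35\cos z,\qquad r=1-\frac4{5A}-\frac{A'}A.$$
The mean of $1/A$ over a period is $5/4$, so $r$ has mean zero. Thus $r=-P'$ for a smooth periodic $P$, which we normalize by $P(0)=0$. By construction,
$$1-A+A'+rA=\tfrac15.\tag{B7}$$
Set $\Delta_*=\frac14e^{-2\|P\|_\infty}$, an absolute constant.

**Lemma 9.** *Let $p>1$ and $F\ge1$. For every schedule $t:[0,\tau]\to[0,F]$ there is a path in $\mathcal C_p(\Delta_*,F,0)$ with*
$$d_{\rm TV}(\mu_\tau,\rho_F)\ge c_p\min\{1,F^p/\tau^{p-1}\}.$$

*Proof.* Divide $[0,\tau]$ into $d=\lceil\tau\rceil$ equal intervals $[s_{j-1},s_j]$, and put $\ell_j=\min\{1,t(s_j)-t(s_{j-1})\}$. Convexity and $F\ge1$ give
$$\sum_j\ell_j^p\ge\min\{1,F^p/d^{p-1}\}\ge2^{1-p}\min\{1,F^p/\tau^{p-1}\}.\tag{B8}$$
The path will be a product density on $\mathbb R^d$ whose $j$-th factor changes only during the $j$-th interval. Factors with $\ell_j=0$ remain equal to $\pi$.

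*Construction of one factor.* Write $\ell=\ell_j>0$ and $t_0=t(s_{j-1})$. Define $R>0$ by
$$\pi([R,\infty))=m:=\tfrac12\big(\ell/(8p)\big)^p.$$
Fix a smooth nondecreasing $\xi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We will choose a large $k$, common to all factors, and afterwards a small $\eta_0>0$.

Let $\eta(t)$ decrease smoothly from $1$ to $\eta_0$ on $[t_0,t_0+\ell/2]$, with $|\eta'|\le4/\ell$, and be constant on either side.

The schedule is piecewise $C^1$, so there is a nondegenerate interval $[\sigma_1,\sigma_2]\subset(s_{j-1},s_j)$ on which it is $C^1$, has $\dot t>0$, and takes values in $(t_0+\ell/2,t_0+\ell)$. Let $s(t)$ be its inverse there. Let $\beta$ be smooth, $[0,1]$-valued, supported in $(\sigma_1,\sigma_2)$, and equal to $1$ on $[\sigma_1+k^{-2},\sigma_2-k^{-2}]$. Define
$$\varrho_t(x)\propto\pi(x)\,\big[1-(1-\eta(t))\,\xi(x-R)\big]^p\,\exp\Big(-\beta(s(t))\,\xi(x-R-1)\,P\big(kx-k^2s(t)\big)\Big).$$
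The exponential is taken to be $1$ for $t\notin[t(\sigma_1),t(\sigma_2)]$. The normalizing constant is at least $\frac12$. The score is bounded, and the conventions of Appendix A hold.

*The gap.* The bracket is nonincreasing in $x$ and equals $1$ for $x\le0$. Without the exponential, the density therefore inherits the tail bounds of $\pi$ and satisfies (B6). Applying (B6) to $(f-f(0))^2$ and using Cauchy–Schwarz gives a gap of at least $\frac14$. With the exponential, the gap is at least $\Delta_*$. The same holds for the product.

*The speed.* Let $Y$ be the $t$-derivative of the logarithm of the unnormalized density. Then $\|\partial_t\log\varrho_t\|_p\le2\|Y\|_p$. While $\eta$ is changing, the powers of the bracket cancel in $\mathbb E|Y|^p$, and
$$\mathbb E|Y|^p\le2(4p/\ell)^pm=2^{-p}.$$
While the wave is present, $Y$ is bounded independently of $\eta_0$. It is supported in $[R+1,\infty)$, which has mass at most $2e^{\|P\|_\infty}\eta_0^p$. For each $k$, a small enough $\eta_0$ therefore gives $\|Y\|_p\le\frac12$ here too. Only one factor changes at any $t$, so $I_p\le1$.

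*The escape.* Let $x_s$ now denote the $j$-th coordinate. It has law $\pi$ at time $s_{j-1}$. On $x>R+2$, its drift is
$$-2\tanh x+k\beta(s)\,r(kx-k^2s),$$
which does not involve $\eta_0$. We only consider trajectories that stay in this region, so the following estimates are uniform in $\eta_0$.

Put $\sigma=\sigma_1+k^{-2}$. Consider the event that $x_{s_{j-1}}\ge R+7$ and that $\sqrt2(W_s-W_{s_{j-1}})>-1$ on $[s_{j-1},\sigma]$. The first condition has probability at least $e^{-14}m$. The second is independent of it and has probability at least $\frac12$, by the reflection principle. On this event, for large $k$,
$$x_s\ge R+4-\|r\|_\infty/k\ge R+3\qquad(s_{j-1}\le s\le\sigma).$$

On $[\sigma,\sigma_2-k^{-2}]$, set $z_s=kx_s-k^2s$ and $H_s=x_s+\frac3{5k}\sin z_s$. Until $x_s$ reaches $R+2$, Itô's formula and (B7) give
$$dH_s=\big(k/5-2A(z_s)\tanh x_s\big)\,ds+\sqrt2\,A(z_s)\,dW_s.$$
The drift is at least $k/5-4$, and the quadratic variation grows at rate at most $6$. By the exponential martingale inequality, the martingale part stays above $-\frac12-k(s-\sigma)/20$ with probability at least $1-e^{-k/120}$. In that case, for $k\ge80$,
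$$x_s\ge R+2.4+k(s-\sigma)/10$$
throughout the interval. In particular, $R+2$ is never reached.

At time $\sigma_2-k^{-2}$ the coordinate is thus at least a fixed positive multiple of $k$. While it stays above $R+2$, the remaining drift moves it left by at most $2\tau+\|r\|_\infty/k$, and the Brownian fluctuations do not depend on $k$. So $x_\tau\ge\sqrt k$ with conditional probability tending to one. For large $k$,
$$\mathbb P(x_\tau\ge\sqrt k)\ge\tfrac14e^{-14}m=:c_p'\,\ell^p.$$

*Conclusion.* Let $E\subset\mathbb R^d$ be the set where some coordinate is at least $\sqrt k$. The coordinates are independent, so $\mu_\tau(E)\ge1-\exp(-c_p'\sum_j\ell_j^p)$. Every factor of $\rho_F$ is at most $2\pi(x)$, so $\rho_F(E)\le2d\,e^{-2\sqrt k}$. Taking $k$ large and using (B8) proves the lemma. ∎

### 6. Proof of Theorem 5

By scaling, assume $\Delta=1$. Lemma 9, applied to the rescaled schedule of duration $\tau/\Delta_*$, gives
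$$\mathcal E_p(\tau)\gtrsim\min\{1,F^p/\tau^{p-1}\}.$$
This proves (9) for $\tau\le1$. Suppose from now on that $\tau\ge1$.

*Upper bound.* Anneal at speed $2F/\tau$ until time $\tau/2$, and then hold $t=F$. Thm. 3 bounds the error by a constant depending on $p$ times
$$\delta+\frac F\tau\,e^{-\tau/(2pq)}+\tau\delta^p+\frac{F^p}{\tau^{p-1}}.$$
Since $F,\tau\ge1$, the second term is at most a constant times the fourth.

*Remaining lower bounds.* Let $\delta>0$. We use constant paths, on which the schedule has no effect.

For $\rho_t=\mathcal N(0,1)$ and $S^\theta=-x+\delta$, the output is $\mathcal N(\delta(1-e^{-\tau}),1)$. Hence $\mathcal E_p(\tau)\gtrsim\min\{1,\delta\}$.

Lemma 8 with $\lambda=\min\{1,(\delta/5)^p\}$ gives $\mathcal E_p(\tau)\gtrsim\min\{1,\tau\delta^p\}$. The largest of the three lower bounds is comparable to the right side of (9).

*The floor.* For $\delta>0$, one of $\tau\delta^p$ and $F^p/\tau^{p-1}$ is always at least $F\delta^{p-1}$, and both equal this value at $\tau=F/\delta$. For $\delta=0$, let $\tau\to\infty$. ∎
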